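# Deterministic Profit Maximization at the Optimal Market Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcan, Blum, Hartline and Mansour showed that random sampling earns a $1-\epsilon$ fraction of the profit of the best offer in a class $\mathcal G$, with probability $1-\delta$, once that profit is of order $h\epsilon^{-2}\ln(|\mathcal G|/\delta)$. Here $h$ bounds any one payment. We remove $\delta$. For every finite class, a deterministic incentive-compatible mechanism earns this fraction on every input whose optimal profit is at least of order $h\epsilon^{-2}\ln|\mathcal G|$. The threshold does not depend on the number $n$ of bidders, and it is optimal up to a constant even for randomized mechanisms. The best previous deterministic threshold can be larger by a factor of order $|\mathcal G|$. We also give an explicit deterministic mechanism with a somewhat larger loss that runs in time polynomial in $n$ and $|\mathcal G|$. We show that polynomial dependence on $|\mathcal G|$ is unavoidable in general, even given an exact pricing algorithm.

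*Key words:* Mechanism Design, Profit Maximization, Derandomization, Online Learning, Local Lemma, Lossless Expanders.

## 1 Introduction

A seller with unlimited supply can make truthful bidding optimal by choosing each bidder's offer from the other bids alone. The difficulty is to do this while earning nearly as much as the best single offer from a given class $\mathcal G$. We write $\mathrm{OPT}_{\mathcal G}$ for the profit of that offer.

Balcan, Blum, Hartline and Mansour [4] gave a general solution. They split the bidders at random, run a $\beta$-approximate pricing algorithm on each half, and apply each result to the other half. Their main theorem states that this earns $(1-\epsilon)\mathrm{OPT}_{\mathcal G}/\beta$ with probability $1-\delta$ provided

$$\mathrm{OPT}_{\mathcal G}\ \ge\ \beta\,\frac{18h}{\epsilon^2}\ln\frac{2|\mathcal G|}{\delta}.\tag{1}$$

Greater confidence requires a larger market, and no market gives certainty. In this paper we show that, for a finite class, certainty requires no increase in the order of the market size.

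**Our contributions:** We prove three generic results.

- *Optimal market size (Theorem 1).* A deterministic mechanism earns $(1-\epsilon)\mathrm{OPT}_{\mathcal G}$ whenever $\mathrm{OPT}_{\mathcal G}\ge Ch\epsilon^{-2}\ln|\mathcal G|$, for an absolute constant $C$. For small $\epsilon$ and large classes one can take $C=14$. The order is tight (Theorem 10).
- *Polynomial time (Theorem 5).* For each fixed $\gamma>0$, an explicit deterministic mechanism runs in time polynomial in $n$ and $|\mathcal G|$ and loses at most $\epsilon\,\mathrm{OPT}_{\mathcal G}+O\big(h\epsilon^{-1}\ln(n|\mathcal G|)+hn^\gamma\ln^2(n|\mathcal G|)\big)$.
- *A limit on black-box reductions (Theorem 7).* A deterministic mechanism with any positive guarantee needs about $\sqrt{|\mathcal G|}/n$ queries, even if it may call an exact pricing algorithm.

Some features of [4] are not retained. Our mechanisms take $h$ and $\epsilon$ as parameters. They need a finite class fixed before the bids, whereas [4] counts only offers that differ on the actual bids. The mechanism of Theorem 1 is not computationally efficient.

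**Related Work:** Random sampling auctions are due to Goldberg, Hartline and Wright [13], who also showed that symmetric deterministic auctions perform poorly. For a digital good, Aggarwal et al. [1] used hat puzzles to derandomize any auction, losing a factor of 4 and an additive $O(h)$. For integer bids, Ben-Zwi, Newman and Wolfovitz [7] used the local lemma to lose only an additive $O(h\sqrt{n\ln(hn)})$. Neither general construction runs in polynomial time. Ben-Zwi and Newman [6] gave an efficient optimal auction for two bid values.

The closest work is the recent leave-one-out theorem of Gao and Qian [12], which gives deterministic rules for finite classes and arbitrary bounded losses. Let $U$ be the profit obtained by giving every bidder the offer on which she pays most. In our setting their theorem yields additive loss

$$O\Big(\sqrt{h\,(U-\mathrm{OPT}_{\mathcal G})\ln|\mathcal G|}+h\ln|\mathcal G|\Big).$$

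So deterministic loss $O(h\sqrt{n\ln|\mathcal G|})$ is already known, and their bound is better than ours when $U$ is very close to $\mathrm{OPT}_{\mathcal G}$. In general, the market size it requires has an extra factor $U/\mathrm{OPT}_{\mathcal G}$. This factor can be logarithmic for single prices and as large as $|\mathcal G|$ for general classes. Theorem 1 removes it. We know of no earlier polynomial-time counterpart of Theorem 5 for general classes.

We borrow several ideas. Multiplicative weights [11] was brought to auctions by Blum et al. [8]. Indexing an offer by a sum over the other players comes from hat puzzles [1]. Giving special treatment to endangered constraints follows Beck [5], and our squaring of tail probabilities resembles the layered induction of [3]. The efficient mechanism uses the expanders of Guruswami, Umans and Vadhan [14], in the linear form used by Cheraghchi [9].

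**Structure of this paper:** Section 2 sets up the model and Section 3 proves the generic results. Sections 4, 5 and 6 apply them to digital goods, attribute auctions and combinatorial auctions. Section 7 lists open problems. Appendix A states the tools we cite.

## 2 Model, Notation, and Definitions

### 2.1 Abstract Model

We use the model of [4]. There are bidders $S=\{1,\dots,n\}$, with $n\ge2$, and a class $\mathcal G$ of $N\ge2$ offers. Bidder $i$ pays $g(i)\in[0,h]$ under offer $g$, and $\mathrm{OPT}_{\mathcal G}=\max_g\sum_i g(i)$.

The *payoff vector* $x_i$ is defined by $x_i(g)=g(i)$. We write $\|x_i\|$ for its largest entry. The *top offer* $a_i$ is the first offer attaining that entry, in a fixed order on $\mathcal G$.

A deterministic *mechanism* chooses for each $i$ an offer $f_i$ as a function of $i$ and the other vectors $x_{-i}$. Its profit is $\sum_i x_i(f_i)$. Every such mechanism is incentive compatible [4, Fact 1]. In the proofs of Theorems 1 and 5 we scale payments so that $h=1$.

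### 2.2 Online Rules

An *online rule* gives each bidder a distribution $p_i$ on $\mathcal G$ that depends only on $x_1,\dots,x_{i-1}$. We write $\mu_i=\sum_g p_i(g)x_i(g)$. The *multiplicative weights* rule with parameter $\eta\in(0,\frac12]$ takes $p_i(g)$ proportional to $\prod_{j<i}(1+\eta x_j(g))$.

**Fact 1** *For $h=1$, multiplicative weights satisfies $\sum_i\mu_i\ge(1-\frac\eta2)\mathrm{OPT}_{\mathcal G}-\eta^{-1}\ln N$.*

This follows by taking logarithms in
$$(1+\eta)^{\mathrm{OPT}_{\mathcal G}}\le\sum_g\prod_i(1+\eta x_i(g))=N\prod_i(1+\eta\mu_i).$$

## 3 Generic Reductions

Both of our mechanisms turn an online rule into a deterministic mechanism that earns almost $\sum_i\mu_i$. They use the later bids, which the online rule ignores, in place of random coins.

### 3.1 Generic Analysis

**Theorem 1** *There is an absolute constant $C$ such that, for every finite class $\mathcal G$ and all $n$, $h$ and $\epsilon\in(0,1)$, some deterministic mechanism earns at least $(1-\epsilon)\mathrm{OPT}_{\mathcal G}$ on every input with*

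$$\mathrm{OPT}_{\mathcal G}\ \ge\ \frac h{\epsilon^2}\big((13+C\epsilon)\ln|\mathcal G|+C\big).$$

**Corollary 2** *If $\mathrm{OPT}_{\mathcal G}\ge n$, then $O(h\epsilon^{-2}\ln|\mathcal G|)$ bidders suffice for a deterministic mechanism to earn $(1-\epsilon)\mathrm{OPT}_{\mathcal G}$.*

We begin with a lemma whose loss grows with the number of bidders. We will apply it only to bidders with substantial payoffs. Part (b) will let us handle the others, whose number is not bounded in terms of $\mathrm{OPT}_{\mathcal G}$.

**Lemma 3** *Let $\eta,\kappa\in(0,\frac12]$. Consider an online rule for $k\ge1$ bidders with types in a finite set $\mathcal T$, where each type has a payoff vector in $[0,1]^{\mathcal G}$. Put*

$$B=\frac1\eta\ln\Big(1+\frac{32\eta N}{\kappa}\Big),\qquad L=\ln\frac{8kN}\kappa,\qquad \rho=\lceil\log_2(1+k\ln|\mathcal T|)\rceil.$$

*There is a distribution over deterministic mechanisms such that:*

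*(a) every mechanism in its support earns, on every input, at least*
$$\Big(1-\frac\eta2\Big)\sum_i\mu_i-\kappa\sum_i\|x_i\|-B-L-\rho;$$

*(b) for every $i$ and every $x_{-i}$, the law of the offer to $i$ is within total variation distance $\kappa$ of $p_i$.*

**Proof:** *Construction.* Form a tree whose nodes at level $i\in\{0,\dots,k\}$ are the sequences in $\mathcal G^{k-i}$. The root is the empty sequence, and the children of $v$ are the sequences $(g,v)$. Give each node an independent uniform variable $\xi_v\in[0,1]$.

Fix an input. A node $v$ at level $i\ge1$ has a *label* $g_v$, obtained by inverting the distribution function of $p_i$ at $\xi_v$. Its *true child* is $u=(a_i,v)$.

Each node also has a *reserve* $R_v$ and a *debt* $Y_v$. It is *alarmed* if $R_v<1$ or $Y_v>L$. Leaves have reserve $B$ and debt $0$. At level $i\ge1$ we define an offer $f_v$, the reserve and the debt as follows.

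1. If no child is alarmed, $f_v=g_v$. Otherwise $f_v=g$, where $(g,v)$ is the alarmed child of largest debt. Ties are broken by the order on $\mathcal G$.
2. $R_v=\max(0,R_u+\zeta_v)$, where $\zeta_v=x_i(g_v)-(1-\frac\eta2)\mu_i$.
3. If $Y_u\le L$, then $Y_v=Y_u+\|x_i\|(I_v-\kappa)$, where $I_v$ indicates that a child other than $u$ is alarmed. If $Y_u>L$, then $Y_v=Y_u+1$ when another child has debt at least $Y_u$, and $Y_v=Y_u$ otherwise.

Bidder $i$ receives $f_v$ for $v=(a_{i+1},\dots,a_k)$. The label of this node and the states of its children depend only on $x_1,\dots,x_{i-1}$ and the $\xi$'s. So for fixed $\xi$'s this is a deterministic mechanism.

*Accounting.* We claim that

$$x_i(f_v)-\Big(1-\frac\eta2\Big)\mu_i+\kappa\|x_i\|\ \ge\ (R_v-R_u)-(Y_v-Y_u).\tag{2}$$

We always have $Y_v-Y_u\ge-\kappa\|x_i\|$ and $R_v-R_u\le\max(0,\zeta_v)\le\|x_i\|-(1-\frac\eta2)\mu_i$. There are three cases.

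- If no child is alarmed, then $f_v=g_v$, and $R_u\ge1$ gives $R_v-R_u=\zeta_v$.
- If Rule 1 selects $u$, then $x_i(f_v)=\|x_i\|$.
- If it selects another child, Rule 3 gives $Y_v-Y_u\ge(1-\kappa)\|x_i\|$.

Each case gives (2). Summing along the nodes $(a_{i+1},\dots,a_k)$ yields the bound in (a), provided the debt of the root is at most $L+\rho$.

*Alarms are rare.* For a fixed input, the state of a node depends only on the $\xi$'s in its subtree. We show by induction on the level that each node is alarmed with probability at most $\kappa/(4N)$. Let $v$ be at level $i$. Following true children down from $v$ gives nodes $v_i=v,v_{i-1},\dots,v_0$.

The variables $\zeta_{v_j}$ are independent and lie in $[-1,1]$. Since $e^{-\eta x}\le1-(\eta-\eta^2/2)x$ on $[0,1]$, they satisfy $\mathbf E e^{-\eta\zeta_{v_j}}\le1$. Let $X_t=-(\zeta_{v_i}+\dots+\zeta_{v_{i-t+1}})$ for $0\le t\le i$. By Rule 2, $R_v\ge-X_t$ for all $t$, and $R_v\ge B-X_i$. So $R_v<1$ requires that $X_t>-1$ for all $t$ and that $X_i>B-1$.

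Stop $X_t$ when it first becomes at most $-1$, or else at $t=i$. The stopped value $X$ exceeds $-2$, and $e^{\eta X_t}$ is a supermartingale. Hence $e^{\eta(X+2)}-1$ is nonnegative with mean at most $e^{2\eta}-1\le4\eta$. Markov's inequality gives

$$\Pr\{R_v<1\}\le\frac{4\eta}{e^{\eta B}-1}=\frac\kappa{8N}.$$

The indicators $I_{v_j}$ depend on disjoint subtrees, so they are independent. By induction each has mean at most $\kappa/4$. Using $e^y-1\le2y$ on $[0,1]$, we get $\mathbf E e^{\|x_j\|(I_{v_j}-\kappa)}\le1$. Until it first exceeds $L$, the debt is the running sum of these exponents. By Ville's inequality,

$$\Pr\{Y_v>L\}\le e^{-L}=\frac\kappa{8kN}.$$

This completes the induction.

*Large debts are much rarer.* Let $q_t$ be the maximum over nodes of $\Pr\{Y_v>L+t\}$. Suppose $Y_v>L+t+1$ with $t\ge0$, and take the lowest $v_j$ whose debt exceeds this value. Debts rise by at most 1 per level, so $Y_{v_{j-1}}>L+t$. By Rule 3, another child of $v_j$ also has debt above $L+t$. The two subtrees are independent, so $q_{t+1}\le kNq_t^2$. Hence $kNq_t\le(\kappa/8)^{2^t}$, and $q_\rho\le\frac\kappa8|\mathcal T|^{-k}$.

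By a union bound, with probability at least $1-\kappa/8$ the debt of the root is at most $L+\rho$ on all inputs. Condition on this event. Then (a) holds. Before conditioning, $g_v$ has law $p_i$ and $\Pr\{f_v\ne g_v\}\le\kappa/4$. Conditioning changes any law by at most $\kappa/8$ in total variation, which gives (b). □

**Proof of Theorem 1:** Let $\eta=\epsilon/2$ and $\kappa=\eta/(KN)$, where $K\ge4$ is an absolute constant chosen at the end. Thus $\kappa\le1/16$ and $N\le1/\kappa$. Let $J=\lceil14\log_2(1/\kappa)\rceil$.

*Rounding.* The *scale* of bidder $i$ is the largest integer $j\le J+n$ with $\|x_i\|\le2^{-j}$, and her *weight* is $2^{-j}$. Since $\sum_i\|x_i\|\le N\,\mathrm{OPT}_{\mathcal G}$, the total weight $W$ satisfies

$$W\le2N\,\mathrm{OPT}_{\mathcal G}+1.\tag{3}$$

Round her payoffs down to multiples of $\kappa2^{-j}$. This lowers the optimum by at most $\kappa W$, and it suffices to bound the rounded profit. From now on $x_i$ denotes a *type*, meaning a scale together with a rounded vector. There are at most $T=(1+1/\kappa)^N$ types of each scale. A *profile* is an $n$-tuple of types. The online rule is multiplicative weights on the rounded vectors.

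Call a type *heavy* if its scale is below $J$, and *light* otherwise. There are at most $\Lambda=JT$ heavy types. Let $k(x)$ be the number of heavy bidders in the profile $x$.

*Tentative offers.* A *view* is a pair $(i,x_{-i})$. To specify a mechanism we must assign an offer to every view. The *pattern* of a profile is obtained by replacing each heavy type by a star. The pattern of a view is defined in the same way, with a star also in position $i$.

For each pattern $y$ with at least one star, apply Lemma 3 to the starred bidders. Their types range over the heavy types, and the light types are fixed by $y$. Draw a mechanism $F_y$ from the resulting distribution, independently for each $y$. The *tentative offer* of a view with pattern $y$ is the offer that $F_y$ makes to its bidder.

In any profile, the views of all heavy bidders have the same pattern, so Lemma 3(a) applies to them. The views of light bidders have pairwise distinct patterns, so their tentative offers are independent.

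A *group* is a pair $c=(x,j)$, where $x$ is a profile, $j\ge J$, and the set $S_c$ of bidders of scale $j$ is nonempty. Its views are $(i,x_{-i})$ for $i\in S_c$. We write $\ell\in c$ if $\ell$ is one of them. Put

$$s(c)=k(x)+|S_c|+2^{j/2}.$$

Call $c$ *poor* if its tentative profit is less than $\sum_{i\in S_c}\mu_i-2\kappa s(c)2^{-j}$. By Lemma 3(b) and Hoeffding's inequality,

$$\Pr\{c\text{ is poor}\}\le e^{-2\kappa^2s(c)^2/|S_c|}\le e^{-2\kappa^2s(c)}.\tag{4}$$

*Repairs.* Two views are *adjacent* if they are equal, or if they are the views of two heavy bidders in one profile. Adjacent views have the same pattern. A view that shows $k$ heavy types is adjacent to at most $1+k\Lambda$ views. A group is *near* a view $\ell$ if one of its views is adjacent to $\ell$.

If $\ell$ belongs to a poor group $c$ and no other poor group is near $\ell$, we *repair* $\ell$. That is, we replace its offer by the top offer of its bidder's type in $c$. All other views keep their tentative offers. This defines the mechanism, given the $F_y$.

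A view of a group $c$ is *spoiled* for $c$ if a poor group other than $c$ is near it.

**Claim 4** *The $F_y$ can be fixed, within their supports, so that every group $c$ has at most $\kappa s(c)$ spoiled views.*

**Proof:** Put $\alpha=\kappa^2/6$ and $\theta=e^{-1/\kappa^4}$. We first record two estimates. A view lies in at most $T$ groups of each scale. We have $\ln T\le\kappa^{-2}$, $s^2e^{-\alpha s}\le\alpha^{-2}$, and $\alpha2^{J/2}\ge\kappa^{-5}/6\ge2\kappa^{-4}$. Hence, for every view $\ell$,

$$\sum_{c\ni\ell}s(c)^2e^{-2\alpha s(c)}\le\frac T{\alpha^2}\sum_{j\ge J}e^{-\alpha2^{j/2}}\le72\kappa^{-4}e^{\kappa^{-2}-2\kappa^{-4}}\le\theta.\tag{5}$$

Also $\ln(2e\Lambda)\le2\kappa^{-2}$. Together with $\kappa\le1/16$ this gives

$$\theta\le\alpha,\qquad\Lambda\theta\le1,\qquad2\Lambda(\Lambda\theta)^\kappa\le e^{-1}.\tag{6}$$

A *bad event* $E$ is specified by a group $c=(x,j)$, a set $I\subseteq S_c$ of size $\lceil\kappa s(c)\rceil$, and, for each $i\in I$, a group $c_i\ne c$ near $(i,x_{-i})$. It occurs if all the $c_i$ are poor. There are finitely many bad events, and it suffices to avoid them all. Define

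$$z(E)=\prod_{i\in I}e^{-2\alpha s(c_i)}.$$

We first bound $\Pr\{E\}$. There are two ways in which $c_i$ can be near $(i,x_{-i})$. If it contains this view, its profile arises from $x$ by giving $i$ a different light type. Otherwise its profile arises by making $i$ heavy and one heavy bidder light.

In both cases, the pattern of each view of $c_i$ differs from the pattern of $x$ in position $i$, and in at most three positions in total. So each variable $F_y$ affects the event "$c_i$ is poor" for at most three indices $i\in I$. Finner's inequality and (4) give

$$\Pr\{E\}\le\prod_{i\in I}e^{-2\kappa^2s(c_i)/3}=z(E)^2.$$

Next fix a pattern $y$ with $k+1$ stars. We sum $z(E)$ over the events that *involve* $y$, meaning that some $c_i$ has a view of pattern $y$. Every group in such an event has exactly $k$ heavy bidders, so its size $s$ is at least $k+1$. Each such event arises from the following choices.

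- Choose a view of pattern $y$. There are at most $(k+1)\Lambda^k\le(2\Lambda)^k$.
- Choose a group $c'$ containing it, a view of $c'$, and a view $\ell$ adjacent to the latter. With weight $e^{-2\alpha s(c')}$, these choices sum to at most $\Lambda\theta$. This follows from (5), since $|S_{c'}|(1+k\Lambda)\le\Lambda s(c')^2$.
- Choose $c\ni\ell$, and choose $I$ containing the bidder of $\ell$, to whom we assign $c'$. There are at most $2^{|S_c|}$ choices of $I$.
- Choose the other $|I|-1$ groups $c_i$. By (5), the weighted sum for each is at most $(1+k\Lambda)\theta/(k+1)^2\le\Lambda\theta$.

By (5) and (6), the sum is therefore at most

$$\max_\ell\sum_{c\ni\ell}(2\Lambda)^k2^{|S_c|}(\Lambda\theta)^{\kappa s(c)}\le\max_\ell\sum_{c\ni\ell}e^{-s(c)}\le\theta\le\alpha,$$

where $\ell$ ranges over the views showing $k$ heavy types. In particular every $z(E)$ is at most $\frac12$.

An event $E$ involves at most $\sum_i s(c_i)$ patterns. Taking the product over all $E'$ that share a pattern with $E$, we get

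$$\prod_{E'}(1-z(E'))\ge\exp\Big(-2\alpha\sum_{i\in I}s(c_i)\Big)=z(E).$$

Since $\Pr\{E\}\le z(E)^2$, the local lemma applies. □

*The profit.* Fix the $F_y$ as in Claim 4, and consider any profile $x$.

At most one heavy bidder's view is repaired. Indeed, two such views are adjacent, so they could only be repaired on behalf of the same group. But they have the same pattern, while the views of a group have distinct patterns. So repairs reduce the profit from heavy bidders by at most 1.

Now take a group $c=(x,j)$. If it is not poor, its unspoiled views are unchanged. If it is poor, its unspoiled views are all repaired, and each earns $\|x_i\|\ge\mu_i$. Either way, the group earns at least $\sum_{i\in S_c}\mu_i-3\kappa s(c)2^{-j}$. Heavy bidders have weight at least $2^{1-J}$, so the sum of $s(c)2^{-j}$ over the groups of $x$ is at most $W+1$.

We apply Lemma 3(a) to the $k=k(x)$ heavy bidders, if there are any. Since $k\le2^JW$, we have $\ln k\le J+\ln(1/\kappa)+\kappa W$. Also $\ln\Lambda\le2\kappa^{-2}$. Thus $L+\rho=O(\ln(1/\kappa)+\kappa W)$.

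Adding the heavy and light contributions and using Fact 1, the profit is at least

$$(1-\eta)\mathrm{OPT}_{\mathcal G}-\frac{\ln N}\eta-B-C_0\Big(\kappa W+\ln\frac1\kappa\Big),$$

where $C_0\ge1$ is an absolute constant independent of $K$. Choose $K=100C_0$. By (3), $C_0\kappa W\le0.02\,\eta\,\mathrm{OPT}_{\mathcal G}+1$. Also $B\le\eta^{-1}\ln(33KN^2)$. The loss is therefore at most

$$0.51\,\epsilon\,\mathrm{OPT}_{\mathcal G}+\frac{6\ln N}\epsilon+O\Big(\frac1\epsilon+\ln N\Big).$$

Since $6/0.49<13$, the theorem follows. □

### 3.2 Improving the Running Time

The tree in Lemma 3 has exponential size. We now replace it by an abelian group of polynomial size, and choose the labels deterministically.

**Theorem 5** *For all $\epsilon,\gamma\in(0,1)$, there is an explicit deterministic mechanism that uses $(n|\mathcal G|)^{O(1/\gamma)}$ arithmetic operations and, on every input, earns at least*

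$$(1-\epsilon)\mathrm{OPT}_{\mathcal G}-O\Big(\frac{h\ln(n|\mathcal G|)}{\gamma\epsilon}+hn^\gamma\ln^2(n|\mathcal G|)\Big).$$

*For rational payoffs and $\epsilon$, all numbers computed have polynomial length.*

We first construct the group. For a subgroup $H$ and a set $A$, let $|A/H|$ be the number of cosets of $H$ that meet $A$.

**Lemma 6** *In time $(nN)^{O(1/\gamma)}$ one can construct an abelian group $V$ of size $M=(nN)^{O(1/\gamma)}$, subgroups $H_1,\dots,H_n$ with $N\le|H_i|<2N$, and a positive integer $D=O(n^\gamma\ln^2(nN))$, such that*

$$e(A):=\sum_{i=1}^n\big(|A|-|A/H_i|\big)\le D|A|\qquad\text{whenever }|A|\le3nN^2.$$

**Proof:** Let $q$ and $b$ be the least powers of two with $q\ge n$ and $b\ge n^\gamma$. Put $t=\lceil\log_b(3nN^2)\rceil$, $d=t+\lceil\log_qN\rceil$ and $D=dbt$. Take $V$ and the maps $\Gamma_y$ from Theorem 13. Since $\ln q/\ln b\le2/\gamma$, we have $M=q^d=(nN)^{O(1/\gamma)}$. The irreducible polynomial can be found by exhaustive search.

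In characteristic two each $\Gamma_y$ is additive, and its kernel has at least $q^{d-t}\ge N$ elements. Choose distinct $y_1,\dots,y_n\in\mathbb F_q$, and let $H_i$ be a subgroup of $\ker\Gamma_{y_i}$ of size $2^{\lceil\log_2N\rceil}$. Then $|A/H_i|\ge|\Gamma_{y_i}(A)|$. By Theorem 13, $e(A)\le\sum_y(|A|-|\Gamma_y(A)|)\le D|A|$. □

**Proof of Theorem 5:** Use multiplicative weights with $\eta=\epsilon/3$. Fix injections $\phi_i:\mathcal G\to H_i$. For $i=1,\dots,n$ we compute a table $F_i:V\to\mathcal G$ from $x_1,\dots,x_{i-1}$. Bidder $i$ receives

$$F_i\Big(\sum_{j\ne i}\phi_j(a_j)\Big),$$

which does not depend on $x_i$.

Say that a point $u\in V$ *earns* $x_i(F_i(u-\phi_i(a_i)))$ in round $i$. The profit of the mechanism is the total earned by the point $\sum_j\phi_j(a_j)$. We will ensure that every point earns enough.

Let $\deg(u,A)$ be the number of indices $i$ for which $u+H_i$ meets $A\setminus\{u\}$. Adding a new point $u$ to $A$ raises $e(A)$ by exactly $\deg(u,A)$. Also $\sum_{u\in A}\deg(u,A)\le2e(A)$, because a coset with $r\ge2$ points of $A$ contributes $r$ on the left and $2(r-1)$ on the right.

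*Construction.* We maintain an ordered list $A$, initially empty, and a weight $Z(u)$ for each point, initially 1. Round $i$ has four steps.

1. In each coset of $H_i$ that meets $A$, *protect* the first listed point $u$ by setting $F_i(u-\phi_i(g))=g$ for all $g$. Set the other entries in the coset to a fixed offer.
2. Call the remaining cosets *free*. Lay them end to end as intervals whose lengths are their total weights, with overall length $\Sigma$. Cut $[0,\Sigma)$ into half-open pieces of lengths $p_i(g)\Sigma$. On each free coset, let $F_i$ be the offer $g$ whose piece contains the coset's left endpoint.
3. Read $x_i$. For each $u$ in a free coset with offer $g$, multiply $Z(u)$ by $1+\eta(\mu_i-x_i(g))$.
4. Add to $A$ every unlisted point with $Z(u)>M$, and call these points *primary*. Then, while some unlisted $u$ has $\deg(u,A)\ge2D$, add it. Place this round's batch after all earlier batches. Order the batch so that each point has degree at most $2D$ into the points of the batch before it.

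*The list stays short.* At Step 2 every unlisted point has weight at most $M$, so each free coset weighs at most $2NM$. The weight $\Sigma_g$ assigned to $g$ is therefore within $2NM$ of $p_i(g)\Sigma$. Step 3 changes the total weight by

$$\eta\sum_g\Sigma_g(\mu_i-x_i(g))=\eta\sum_g(\Sigma_g-p_i(g)\Sigma)(\mu_i-x_i(g))\le N^2M.$$

So the total weight never exceeds $M(1+nN^2)$. Weights of listed points never change, so there are at most $nN^2$ primary points.

Add points one at a time. Suppose that $A$ has $s_0$ primary and $s_1$ other points, with $|A|\le3nN^2$. Then $2Ds_1\le e(A)\le D(s_0+s_1)$, so $s_1\le s_0$ and $|A|\le2nN^2$. By induction this bound always holds.

It follows that every nonempty subset of $A$ has a point of degree at most $2D$ into that subset. Repeatedly placing such a point last gives the order required in Step 4.

*Earnings.* Fix $u$. Its rounds are of three kinds.

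When $u$ is protected, it earns $x_i(a_i)\ge\mu_i$.

Another point of its coset is protected in at most $4D$ rounds. If $u$ is never listed, this holds because its degree into the final list is below $2D$. Otherwise the protected point precedes $u$ in the final list. The degree of $u$ into earlier batches is below $2D$, or it would have been listed sooner. Its degree into the preceding part of its own batch is at most $2D$.

In the remaining rounds its coset is free. Let $r_i$ be what it earns in such a round. We always have $Z(u)\le2M$. Using $\ln(1+y)\ge y-y^2$ for $y\ge-\frac12$, and $(\mu_i-r_i)^2\le\mu_i+r_i$, we obtain

$$\ln(2M)\ge\eta\sum_{\text{free }i}\big((1-\eta)\mu_i-(1+\eta)r_i\big).$$

Altogether $u$ earns at least $(1-2\eta)\sum_i\mu_i-\eta^{-1}\ln(2M)-4D$. Fact 1 now gives the stated profit.

Each round takes time polynomial in $M$ and $n$. Each weight is a product of at most $n$ rationals of polynomial length, and the weights have a common denominator of polynomial length. □

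### 3.3 A Lower Bound for Black-Box Reductions

Given its coins, random sampling computes each offer with one call to the pricing algorithm. Nothing similar is possible deterministically. In a *$Q$-query mechanism*, the offer to bidder $i$ is computed by a deterministic procedure that makes at most $Q$ queries. A query asks either for a payoff $g(j)$ with $j\ne i$, or for an optimal offer for a set $S'\subseteq S\setminus\{i\}$.

**Theorem 7** *If $|\mathcal G|>n^2(Q+1)^2$, then for every $Q$-query mechanism there are payoffs, and correct answers to the queries, for which $\mathrm{OPT}_{\mathcal G}=nh$ and the profit is zero.*

**Proof:** Assign an independent uniform offer $\psi(S')$ to each subset $S'$. Run each of the $n$ procedures, answering a query for $S'$ by $\psi(S')$. Answer $g(j)=h$ if $g=\psi(S')$ for some $S'\ni j$ already queried in this run, and $g(j)=0$ otherwise.

Each step of a run *mentions* one offer: the one it evaluates, receives or outputs. A *clash* occurs if a run mentions $\psi(S')$ without yet having queried $S'$, where $S'$ is a set queried in some run.

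Fix the step that makes the mention and the step at which some run first queries $S'$. The offer mentioned and the set $S'$ are both determined without reading $\psi(S')$. So this pair of steps gives a clash with probability at most $1/N$. There are at most $n^2(Q+1)^2<N$ pairs, so some $\psi$ has no clash. For this $\psi$, distinct queried sets receive distinct offers.

For each queried $S'$, let $\psi(S')$ earn $h$ from the members of $S'$ and nothing from others. Let one unmentioned offer earn $h$ from everyone, and let all other offers earn nothing. Then all answers were correct. The offer to $i$ either earns nothing from anyone, or equals $\psi(S')$ for a set queried in run $i$. Such a set excludes $i$. □

## 4 The Digital Good Auction

Here valuations lie in $[0,h]$, and $\mathrm{OPT}$ is the profit of the best single price. Restricting prices to $\{h/n,2h/n,\dots,h\}$ loses at most $h$. Theorem 5, with $\gamma=\frac14$ and $\epsilon$ of order $\sqrt{(\ln n)/n}$, gives the following.

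**Corollary 8** *A deterministic polynomial-time auction earns $\mathrm{OPT}-O(h\sqrt{n\ln n})$ on every input.*

Against the best single price, this achieves in polynomial time the additive loss of the inefficient construction in [7].

## 5 Attribute Auctions

Suppose bidders have public attributes. An offer selects $k$ disjoint markets from a family of VC-dimension $d$, where $1\le d\le n$. It assigns one of $P\ge2$ prices to each market and to the remaining bidders. By Sauer's lemma there are at most $P^{k+1}(en/d)^{kd}$ resulting price assignments. They are determined before any bid is read, so Theorem 1 applies.

**Corollary 9** *For this class, a deterministic mechanism earns $(1-\epsilon)\mathrm{OPT}_{\mathcal G}$ whenever $\mathrm{OPT}_{\mathcal G}\ge Chk\epsilon^{-2}(\ln P+d\ln(en/d))$, for an absolute constant $C$.*

Attribute auctions also show that the order of Theorem 1 is tight. The averaging argument is standard; compare [4,6].

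**Theorem 10** *For $k\ge1$ and $\epsilon\le\frac16$, there is an attribute auction with $|\mathcal G|=2^k$ in which every mechanism, even a randomized one, has expected profit below $(1-\epsilon)\mathrm{OPT}_{\mathcal G}$ on some input with $\mathrm{OPT}_{\mathcal G}\ge kh/(144\epsilon^2)$.*

**Proof:** Take $k$ markets, each with $b=\lfloor1/(36\epsilon^2)\rfloor$ bidders and each priced at $h/2$ or $h$. Let the valuations be independently $h/2$ or $h$ with equal probability. Every mechanism has expected profit at most $kbh/2$. On every input, $\mathrm{OPT}_{\mathcal G}\ge kbh/2\ge kh/(144\epsilon^2)$.

In one market, let $X$ be the number of high bidders minus the number of low bidders. The better price earns $\frac h2(b+\max(X,0))$. By Hölder's inequality, $\mathbf E|X|\ge(\mathbf EX^2)^{3/2}/(\mathbf EX^4)^{1/2}\ge\sqrt{b/3}$. Hence $\mathbf E\,\mathrm{OPT}_{\mathcal G}\ge(1+\sqrt3\epsilon)kbh/2$. The theorem follows because $(1-\epsilon)(1+\sqrt3\epsilon)>1$. □

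## 6 Combinatorial Auctions

Consider $m$ items in unlimited supply, and quasi-linear bidders with arbitrary bundle valuations in $[0,h]$. Let $\mathrm{OPT}$ be the optimal profit from item pricing.

**Corollary 11** *A deterministic mechanism earns $(1-\epsilon)\mathrm{OPT}$ whenever $\mathrm{OPT}\ge Chm\epsilon^{-2}\ln(\epsilon^{-1}\ln(9nm))$, for an absolute constant $C$.*

**Proof:** We use Nisan's discounting argument, as in [4, Theorem 21]. Put $\lambda=\epsilon/10$ and $\tau=\lambda^2h/(nm)$. The price grid consists of $0$ and the numbers $2h(1-\lambda^2)^j\ge(1-\lambda^2)\tau$ with $j\ge0$.

Let $p^*$ be an optimal pricing, with all entries at most $2h$ without loss of generality. Round $(1-\lambda)p^*$ down to the grid to obtain $p$. The discount on item $j$ lies between $\lambda p_j^*$ and $(\lambda+\lambda^2)p_j^*+\tau$.

If a bidder buys the bundle $X^*$ under $p^*$ and $X$ under $p$, then $X$ is discounted at least as much as $X^*$. This gives $p^*(X)\ge(1-\lambda)p^*(X^*)-\lambda h/n$, and then $p(X)\ge(1-3\lambda)p^*(X^*)-2\lambda h/n$.

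As $\mathrm{OPT}\ge h$, the grid retains a $1-\epsilon/2$ fraction of $\mathrm{OPT}$. It has $O(\lambda^{-2}\ln(nm/\lambda))$ prices per item. Now apply Theorem 1 with $\epsilon/2$. □

## 7 Conclusions, Discussion, and Open Problems

For finite classes of offers, deterministic mechanisms need the same worst-case market size as randomized ones, namely $\Theta(h\epsilon^{-2}\ln|\mathcal G|)$. Randomness still has a computational advantage: by Theorem 7, it is what allows a black-box reduction to avoid examining a large part of the class.

**Open Problems:** Can the bound of Theorem 1 be achieved in time polynomial in $n$ and $|\mathcal G|$? A version of Lemma 6 with $M$ polynomial in $nN$ and $D=O(\ln(nN))$ would achieve it with $\ln(n|\mathcal G|)$ in place of $\ln|\mathcal G|$. We also do not know whether, for infinite classes, a deterministic mechanism can match the bid-dependent covering bounds of [4].

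## A Probability Inequalities and Expanders

**Theorem 12** *The following standard results hold.*

1. *(Hoeffding) A sum of $r$ independent variables in $[0,w]$ falls at least $t$ below its mean with probability at most $e^{-2t^2/(rw^2)}$.*
2. *(Ville) A nonnegative supermartingale starting at 1 ever reaches $t$ with probability at most $1/t$.*
3. *(Finner [10]) Let the events $E_i$ be determined by independent variables, each of which is used by at most three of the events. Then $\Pr\{\bigcap_iE_i\}\le\prod_i\Pr\{E_i\}^{1/3}$.*
4. *(Local lemma; see [2]) Let finitely many events be determined by independent variables. Suppose there are numbers $z(E)\in[0,1)$ with $\Pr\{E\}\le z(E)\prod_{E'}(1-z(E'))$, where $E'$ ranges over the other events sharing a variable with $E$. Then with positive probability none of the events occurs.*

**Theorem 13** *(Guruswami, Umans and Vadhan [14, Theorem 3.3]) Let $V$ be the set of polynomials of degree below $d$ over $\mathbb F_q$, let $P$ be irreducible of degree $d$, and let $b,t$ be positive integers. For $y\in\mathbb F_q$ define*

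$$\Gamma_y(f)=\big((f^{b^j}\bmod P)(y)\big)_{j=0}^{t-1}.$$

*Then every $A\subseteq V$ with $|A|\le b^t$ satisfies $\sum_y|\Gamma_y(A)|\ge\big(q-(d-1)(b-1)t\big)|A|$.*
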